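\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Superlinear convergence without trial steps: a black-box barrier and how the Douglas-Rachford envelope avoids it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether superlinear convergence is possible when no evaluation may increase the objective, so that a line search has nothing to reject. The objective is smooth and strongly convex with condition number $\kappa$, and its Hessian is Lipschitz with an unknown constant. For deterministic black-box methods and $\kappa>2$, Q-superlinear convergence cannot be guaranteed, even with exact Hessians and any fixed number of increases allowed. R-superlinear convergence can be guaranteed exactly when the dimension is at least two, and the best order with Hessians is then $2^{\Theta(1/\kappa)}$. The barrier disappears in the client-server setting with at least two clients and exact local solves. There we give a quasi-Newton method that lowers the Douglas-Rachford envelope in every round, exchanges one vector per client, and uses neither function values nor constants of the local losses. It converges globally and Q-superlinearly, with an explicit doubly exponential bound.
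\end{abstract}

\section{Introduction}
In client-server optimization, $m$ clients hold convex losses $f_i$, and a server coordinates them in order to
\begin{align}
\underset{x\in\R^d}{\text{minimize}}\,\,\sum_{i=1}^m f_i(x)+\frac{\lambda}{2}\|x\|^2.\label{pro}
\end{align}
Every evaluation costs a round of communication, including a trial step that is then thrown away. Yi and Freris \cite{yf} apply BFGS to the Douglas-Rachford envelope \cite{psb} of the dual of (\ref{pro}), and obtain global superlinear convergence with one vector per client per round. They replace backtracking by a single trial of the unit step, as in \cite{zhang}, and add a cheap condition that predicts whether this trial will pass. When a trial fails, all clients must solve their local problems again, and no bound on the number of failures is given. This raises a basic question. Can descent be certified beforehand, so that no trial ever fails, or does superlinear convergence require some form of line search?

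Certification is possible if the method is told how fast the Hessian varies. Examples are cubic regularization \cite{np} and BFGS on self-concordant functions \cite{gg}. However, the server in \cite{yf} knows only a Lipschitz constant of the \emph{gradient} of the envelope. Adaptive cubic regularization learns the missing constant from failed trials, and the explicit global rates for BFGS in \cite{jjm} rely on a line search. The recent doubly exponential rates in \cite{pairs} use Hessian eigenpairs. On the negative side, long steps can make gradient descent overshoot \cite{ks}, and \cite{step} limits stepsize rules by changing the curvature just beyond the visited points. These results concern gradient steps and sublinear rates. We know of no earlier bound on the superlinear convergence of methods that never increase the objective.

We answer the question for a black-box objective and for the envelope, and the two answers differ. Our lower bound uses a resisting oracle \cite{ny} and changes of curvature in the spirit of \cite{step}. Our distributed method keeps one matrix per client, as in \cite{gt}, and refreshes one column at a time, as in \cite{polak,liu}. The recurrence that gives its order is the classical one for such secant schemes. What is new in both of our methods is how the queries are placed so that descent is known in advance.

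\noindent\textbf{Contributions}: Throughout, methods are deterministic, and objectives are smooth and strongly convex with a Hessian that is Lipschitz with an unknown constant.
\begin{enumerate}
\item Let $\kappa>2$. A black-box method with a uniformly bounded number of increases fails to be Q-superlinear on some objective, whatever derivatives it uses. Its order there is at most $2^{1/(\lceil\kappa\rceil-1)}$, and in dimension one its rate is at best linear (Theorem~\ref{lower}).
\item In dimension at least two, a Newton-type method that knows the curvature bounds never increases the objective and has order at least $2^{1/(9\lceil\kappa\rceil+2)}$ (Theorem~\ref{upper}). Thus $\Theta(\kappa)$ evaluations are necessary and sufficient to double the number of correct digits.
\item On the envelope, with $m\ge2$ and exact local solves, every round can be a descent while convergence is Q-superlinear. The order is at least $1+\Omega(\ln(d+1)/d)$, independently of $\kappa$ and $m$, and we bound the length of the initial phase (Theorem~\ref{envelope}). With a single client, such a guarantee can fail (Corollary~\ref{cor}).
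\end{enumerate}

\section{Algorithm Establishment}
\subsection{Monotone methods}
Let $\F_\kappa$ be the class of twice differentiable $H:\R^n\to\R$ such that
$$\kappa^{-1}I\preceq\nabla^2H(u)\preceq I,\qquad u\in\R^n,$$
and $\nabla^2H$ is Lipschitz with some constant $M$, which depends on $H$ and is not given. The minimizer is $u^\star$ and the minimum is $H^\star$.

A \emph{black-box method} starts at a given $u^0$ and chooses queries $u^1,u^2,\ldots$ deterministically from the past answers. An answer may be any local information, such as derivatives of all orders. We require only that two functions that agree near a query give the same answer there. The query $u^k$ is an \emph{ascent} if $H(u^k)>H(u^{k-1})$. A method is \emph{monotone} if it makes no ascent on any admissible objective. All evaluated points count as queries, including those of a line search.

Let $\eps_k=\|u^k-u^\star\|\to0$. Convergence is \emph{Q-superlinear} if $\eps_{k+1}/\eps_k\to0$, and \emph{R-superlinear} if $\eps_k^{1/k}\to0$. The \emph{order} is at least (at most) $\rho$ if the lower (upper) limit of $(\ln(1/\eps_k))^{1/k}$ is at least (at most) $\rho$. An order above one implies R-superlinear convergence. If our algorithms find a point with zero gradient, they move there and stay. This counts as convergence at every rate.

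Both algorithms use \emph{gradient steps} $u\mapsto u-\nabla H(u)$, and the following way to \emph{probe} along unit vectors $b_1,\ldots,b_J$. Let $g$ be the current gradient, $h=\|g\|/(18(J+1))$ and $b_0=0$. Take the successive steps
$$s_j=-h\left(2g/\|g\|+b_j\right),\qquad j=0,\ldots,J.$$
If $y_j$ is the change of the gradient over $s_j$, return $(y_0-y_j)/h$ as the estimate of $\nabla^2H\,b_j$.

\subsection{A black-box method}
The Newton point $z$ generally cannot be certified from the current point alone. However, a point well inside a segment whose ends have nearly equal values is lower than both ends. We therefore send two walkers around $z$ in opposite directions. They move in turn, so that their values stay close.

Let $n\ge2$. Given the current point $u$, its gradient $g$ and a matrix $B\succ0$, put $v=B^{-1}g$ and $z=u-v$. Write $\|w\|_B^2=w^\top Bw$, and choose $v'$ with $v^\top Bv'=0$ and $\|v'\|_B=\|v\|_B$. Set
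$$N=8\lceil\kappa\rceil,\quad\theta=\frac{\pi}{2N},\quad q=1-\theta,\quad\theta_j=\theta\min\{j,N\}.$$
The planned points are $p_j=z+w_j$ for $0\le j\le N+1$, where
$$w_j=q^j\left(v\cos\theta_j+(-1)^jv'\sin\theta_j\right).$$
Thus $p_0=u$ and $w_{N+1}=-qw_N$. With $i=\max\{j-2,0\}$, the tests for querying $p_j$ and $z$ are, respectively,
\begin{gather}
H(p_i)+\nabla H(p_i)^\top(p_j-p_i)+\tfrac12\|p_j-p_i\|^2<H(p_{j-1}),\tag{T1}\label{T1}\\
H(p_N)-\tfrac1{2\kappa}\|w_N\|\|w_{N+1}\|<H(p_{N+1}).\tag{T2}\label{T2}
\end{gather}
Each test uses only data available before the query. Alg.~1 summarizes the method.

\begin{algorithm}[t]
\caption{(black box, $n\ge2$)}
\begin{algorithmic}[1]
\Loop
\State let $B$ be the current Hessian; or probe along the coordinate vectors, symmetrize, and clip the eigenvalues to $[1/\kappa,1]$
\State form $z,p_0,\ldots,p_{N+1}$ from the current point
\For{$j=1,\ldots,N+1$}
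\State if (\ref{T1}) holds, query $p_j$; otherwise go to line 8
\EndFor
\State if (\ref{T2}) holds, query $z$
\State take $\lceil\kappa\rceil$ gradient steps
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{A distributed method on the envelope}
Fix $0<\gamma<\lambda/m$; the choice in \cite{yf} is $\gamma=\lambda/(3m)$. In each round, client $i$ receives $u_i\in\R^d$ and returns the exact maximizer $x_i$ in
$$\phi_i(u_i)=\max_x\left\{u_i^\top x-f_i(x)-\tfrac\gamma2\|x\|^2\right\},$$
which equals $\nabla\phi_i(u_i)$. With $\nu=\lambda-m\gamma$ and $L=1/\gamma+m/\nu$, define on $\R^{md}$
\begin{align}
H(u)=\frac1L\bigg(\sum_{i=1}^m\phi_i(u_i)+\frac1{2\nu}\Big\|\sum_{i=1}^mu_i\Big\|^2\bigg).\label{env}
\end{align}
Up to the factor $1/L$ and an additive constant, this is the envelope of \cite{yf}. To see this, make the invertible substitution $u_i=\frac{2\gamma}{m\gamma+\lambda}\sum_jy_j-y_i$ and compare gradients. One round evaluates $\nabla H$ at one point.

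Let $m\ge2$ and split the clients into two nonempty groups. For $j=1,\ldots,d$, let $v_j$ be the vector with $e_j$ in each block of the first group and zero elsewhere, scaled to unit length. Define $v_j'$ in the same way for the second group. The form of (\ref{env}) has two consequences.

First, $\nabla^2H$ is block diagonal plus a known matrix, so its products with the $2d$ vectors $v_j,v_j'$ determine it. The server stores estimates of these products, reads off the columns of the blocks, and symmetrizes. Call the resulting Hessian estimate $B$. Errors of at most $\delta$ in the products give an error of at most $\sqrt{md}\,\delta$ in $B$.

Second, queries at $z+sv_j$ and $z+tv_j'$ reveal $\nabla H(z)$ exactly, because each client $i$ receives $z_i$ in one of the two rounds. The server thus learns the gradient at a low point $z$ without querying it, and later queries need not go below $H(z)$. Any point $z$ with known gradient can serve as an \emph{anchor} in the following test for moving from the current point $u$ to $u^+$:
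\begin{multline}
\nabla H(z)^\top(u^+-u)+\tfrac12\|u^+-z\|^2\\<\tfrac12\|\nabla H(u)-\nabla H(z)\|^2.\tag{T3}\label{T3}
\end{multline}

The first low anchor is obtained by two spirals. Given an integer $K$, a \emph{spiral about $z$ toward $v$} consists of $4K$ steps in a plane that contains $v$ and the current offset $w=u-z$. Let $\theta=\pi/(4K)$. Each step multiplies $w$ by $1-\theta$ and rotates it, in the inner product of $B$, by a fixed angle of at most $\theta$. The angle is chosen so that the final offset is a positive multiple of $v$. Each step must pass (\ref{T3}) with the current point as anchor.

Alg.~2 runs in epochs. A failed requirement or test ends the epoch \emph{before} the corresponding query is sent. In the inner loop, the offsets both make the next descent certifiable and measure one column of every local Hessian.

\begin{algorithm}[t]
\caption{(server view, $m\ge2$; repeat this epoch)}
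\begin{algorithmic}[1]
\State $K=\max\{d,\text{ number of rounds so far}\}$
\State take $K$ gradient steps
\State probe along all $v_j,v_j'$ and form $B$
\State require $K^{-1}I\preceq B\preceq2I$
\State with $u$ the current point, $g=\nabla H(u)$ and $z^0=u-B^{-1}g$
\State spiral about $z^0$ toward $v_1$, and then toward $v_1'$
\State write the current point as $z^0+t_0v_1'$; recover $\nabla H(z^0)$
\For{$l=1,2,\ldots$}
\State require $B$ invertible; $z^l=z^{l-1}-B^{-1}\nabla H(z^{l-1})$
\State $t_l=\max\{\|\nabla H(z^{l-1})\|,\|z^l-z^{l-1}\|\}$
\State require $t_l\le t_{l-1}/4$; set $j=1+(l\bmod d)$
\State query $z^l+\sqrt{t_{l-1}t_l}\,v_j$ and then $z^l+t_lv_j'$, each subject to (\ref{T3}) with anchor $z^{l-1}$
\State recover $\nabla H(z^l)$; replace the products for $v_j,v_j'$ by the two difference quotients at $z^l$; update $B$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
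The results on the envelope use the following assumption. Its constants are not given to Alg.~2.

\begin{assumption}\label{ass}
Each $f_i$ is twice differentiable, $0\preceq\nabla^2f_i\preceq L_2I$, and $\nabla^2f_i$ is $L_3$-Lipschitz.
\end{assumption}

\begin{property}\label{penv}
Under Assumption~\ref{ass}, the function (\ref{env}) belongs to $\F_\kappa$ with $\kappa=L(L_2+\gamma)$ and $M=L_3/(L\gamma^3)$. Each reply $x_i$ is within $\|u-u^\star\|/\gamma$ of the solution of (\ref{pro}).
\end{property}
\begin{proof}
We have $u_i=\nabla f_i(x_i)+\gamma x_i$. Hence $x_i$ is $1/\gamma$-Lipschitz in $u_i$, and $\nabla^2\phi_i(u_i)=(\nabla^2f_i(x_i)+\gamma I)^{-1}$. This matrix has spectrum in $[1/(L_2+\gamma),1/\gamma]$ and is $L_3/\gamma^3$-Lipschitz in $u_i$. The coupling term adds curvature in $[0,m/\nu]$. At $u^\star$, all replies equal $x=-\sum_ju_j^\star/\nu$. Summing the equations for $u_i^\star$ gives $\sum_i\nabla f_i(x)+\lambda x=0$.
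\end{proof}

\begin{property}\label{pprobe}
For $H\in\F_\kappa$, every probing step lowers $H$. If probing ends at $u$, each estimate is within $2M\|\nabla H(u)\|$ of $\nabla^2H(u)b_j$.
\end{property}
\begin{proof}
Since $\|s_j\|\le3h$, the path has length at most $\|g\|/6$. At every point of the path, the derivative along $s_j$ is at most $-h\|g\|+3h\|g\|/6<0$. Also $\|y_j-\nabla^2H(u)s_j\|\le Mh\|g\|/2$ and $\|\nabla H(u)\|\ge5\|g\|/6$.
\end{proof}

\begin{property}\label{ptest}
For $H\in\F_\kappa$, every query of Algs.~1 and 2 strictly lowers $H$ until $u^\star$ is reached.
\end{property}
\begin{proof}
For a convex function with $1$-Lipschitz gradient, \cite[Thm.~2.1.5]{nes} states that
\begin{align*}
\tfrac12\|\nabla H(u)-\nabla H(z)\|^2&\le H(u)-H(z)-\nabla H(z)^\top(u-z)\\&\le\tfrac12\|u-z\|^2.
\end{align*}
The upper bound justifies gradient steps and (\ref{T1}). Subtracting the lower bound at $u$ from the upper bound at $u^+$ justifies (\ref{T3}). In (\ref{T2}), $z$ lies between $p_N$ and $p_{N+1}$, and $H(p_{N+1})<H(p_N)$. Strong convexity then bounds $H(z)$ by the left side. Property~\ref{pprobe} covers probing.
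\end{proof}

We turn to the lower bound. The first lemma lets us change the curvature in a small ball at little cost to the curvature bounds.

\begin{lemma}\label{cut}
For each $\eta>0$ there are $\sigma\in(0,\frac12)$ and smooth functions $\chi_r:\R^n\to[0,1]$, $r>0$, with the following properties. We have $\chi_r(u)=1$ for $\|u\|\le\sigma r$ and $\chi_r(u)=0$ for $\|u\|\ge r/2$. If $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le1$, then
$$\|\nabla^2(\chi_rh)-\chi_r\nabla^2h\|\le\eta.$$
\end{lemma}
\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $R\ge1$, put $\chi_r(u)=\psi(R^{-1}\ln(2\|u\|/r))$. Its gradient is $O(1/(R\|u\|))$ and its Hessian is $O(1/(R\|u\|^2))$. Since $|h|\le\|u\|^2/2$ and $\|\nabla h\|\le\|u\|$, the remaining terms of the product rule are $O(1/R)$. Take $R$ large and $\sigma=e^{-R}/2$.
\end{proof}

Let $\F_\kappa^\circ$ consist of the members of $\F_\kappa$ for which both curvature bounds are strict at every point. Write $\bar\eps_k=\min_{j\le k}\eps_j$. The next lemma uses up the ascents that a method can afford, and then keeps the minimizer hidden.

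\begin{lemma}\label{hard}
Let $1/\kappa<a<1$. Suppose that a black-box method makes at most $W<\infty$ ascents on each member of $\F_\kappa$. Then there are $H\in\F_\kappa^\circ$ and $k_0$ such that, for the run on $H$:
\begin{enumerate}
\item[(a)] $\nabla^2H\preceq aI$ near $u^\star$;
\item[(b)] for $k>k_0$, every $G\in\F_\kappa^\circ$ that agrees with $H$ near $u^0,\ldots,u^{k-1}$ satisfies $G(u^k)\le G(u^{k-1})$;
\item[(c)] $\bar\eps_k>0$ for all $k$, and if $\bar\eps_k\to0$, then
$$\ln(1/\bar\eps_k)\le(2+o(1))\ln(1/\bar\eps_{k-1}).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $a_0\in(1/\kappa,a)$. Any $G\in\F_\kappa^\circ$ with minimizer $c$ can be made equal to $G(c)+\frac{a_0}2\|u-c\|^2$ near $c$ by adding
$$\chi_r(u-c)\left(G(c)+\tfrac{a_0}2\|u-c\|^2-G(u)\right).$$
By Lemma~\ref{cut}, the new Hessian is within $\eta$ of a convex combination of $\nabla^2G$ and $a_0I$. For small $\eta$, the new function is therefore in $\F_\kappa^\circ$ for all $r\le1$. We call this operation \emph{flattening}.

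We answer the queries from a current function in $\F_\kappa^\circ$. Each change leaves it unchanged near all answered queries, and its minimizer $c$ is never one of them. Start with $\frac{a_0}2\|u-c\|^2$, where $c\ne u^0$. At the start and after each flattening, choose $\bar r>0$ so that the function is this quadratic, up to a constant, within distance $2\bar r$ of $c$. We also take $\bar r$ small enough for the estimates below. Fix a unit vector $e$ and a smooth $\zeta$ that equals $1$ near $0$ and vanishes for $\|u\|\ge\frac12$. When $u^k$, $k\ge1$, is proposed, act as follows before answering.

\emph{Case 1.} Some $G\in\F_\kappa^\circ$ agrees with the current function near $u^0,\ldots,u^{k-1}$ and has $G(u^k)>G(u^{k-1})$. Its minimizer is not $u^k$. It is not an earlier query either, since the gradients there are nonzero. Switch to $G$, flattened in a ball that avoids $u^0,\ldots,u^k$.

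\emph{Case 2.} There is no such $G$. Put
$$r_k=\min\Big\{\bar r,\min_{j<k}\|u^j-c\|\Big\},\qquad s_k=\frac{r_k^2}{\ln(1/r_k)}.$$
If $\|u^k-c\|\ge s_k/2$, change nothing. Otherwise add the bump $s_k\,\zeta((u-c)/r_k)\,e^\top(u-c)$.

Consider a stretch of rounds in Case 2. A bump has gradient $s_ke$ at $c$, so it moves the minimizer by between $s_k$ and $\kappa s_k$. The new distance to $u^k$ lies between $s_k/2$ and $(\kappa+1)s_k\le r_k^2$. Hence $s_k/2\le r_{k+1}\le r_k$ in every round, and $r_{k+1}\le r_k^2$ after a bump. From round $k$ on, the minimizer moves by at most $2r_k^2\le r_k/2$ in total. In particular, all bumps lie in the ball where the function was quadratic.

The second and third derivatives of a bump are $O(r_k)$ and $O(1/\ln(1/r_k))$. Their sums over the bumps are $O(\bar r)$ and $O(1/\ln(1/\bar r))$. For small $\bar r$, induction shows that all current functions belong to $\F_\kappa^\circ$ and have Hessian at most $aI$ on that ball. The same holds for their limit.

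Each current function reproduces the whole run so far, so Case 1 occurs at most $W$ times. Let $k_0$ be its last occurrence, or $0$ if there is none, and let $H$ be the limit function. This gives (a). For $k>k_0$, the bound on the motion of the minimizer gives
$$\bar\eps_k\ge r_{k+1}/2\ge s_k/4,\qquad r_k\ge\tfrac23\min\{\bar r,\bar\eps_{k-1}\},$$
which proves (c). The support of each later bump avoids $u^j$. If there are infinitely many bumps, their supports shrink to $u^\star\ne u^j$. Thus $H$ reproduces all answers, and (b) says that Case 1 does not occur after $k_0$.
\end{proof}

\begin{theorem}\label{lower}
Let $\kappa>2$ and $W<\infty$. Suppose that a deterministic black-box method makes at most $W$ ascents on each member of $\F_\kappa$. Then there is $H\in\F_\kappa$ on which it never reaches $u^\star$ and, if its queries converge to $u^\star$:
\begin{enumerate}
\item[(i)] the convergence is not Q-superlinear;
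\item[(ii)] the order is at most $2^{1/(\lceil\kappa\rceil-1)}$;
\item[(iii)] when $n=1$, we have $\eps_k\ge c^{k+1}$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T=\lceil\kappa\rceil-2\ge1$. Since $T+1<\kappa$, there are $a>1/\kappa$ and $\beta$ with $Ta<\beta<1-a$. Take $H$ from Lemma~\ref{hard} and assume $\eps_k\to0$. Choose $0<\eta<1-a-\beta$ such that $\nabla^2H\succ(\kappa^{-1}+\eta)I$ near $u^\star$, and take $\sigma$ from Lemma~\ref{cut}. Set
$$c_0=1-\sqrt{Ta/\beta},\qquad0<\delta<\min\left\{c_0,\sigma/(2\sqrt\kappa)\right\}.$$
Call $k$ \emph{deep} if $\eps_k\le\delta\bar\eps_{k-1}$. We show that none of the $T$ indices that follow a large deep index is deep.

Let $k>k_0$ be large and deep, and put $r=\bar\eps_{k-1}$. The earlier queries are farther than $r/2$ from $u^k$. By Lemma~\ref{hard}(b) with $G=H$, the values do not increase after $k$. Hence, for all $l\ge k$, we have $\eps_l\le\sqrt\kappa\,\eps_k$ and $\|u^l-u^k\|\le\sigma r$. Define
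$$e=(u^\star-u^k)/\eps_k,\qquad b_l=\max_{k\le j\le l}e^\top(u^j-u^k)\ge0.$$
Let $w:\R\to\R$ be smooth, vanish on a neighborhood of $(-\infty,0]$, and satisfy $0\le w''\le\beta$. For $l\ge k$, consider
$$G(u)=H(u)+\chi_r(u-u^k)\,w\left(e^\top(u-u^k)-b_l\right).$$
Since $k$ is large, the added term is supported near $u^\star$. There, Lemma~\ref{cut} gives $\kappa^{-1}I\prec\nabla^2G\preceq(a+\beta+\eta)I\prec I$, so $G\in\F_\kappa^\circ$. The factor $\chi_r$ vanishes near $u^0,\ldots,u^{k-1}$ and equals one at $u^{l+1}$. The factor $w$ vanishes near $u^k,\ldots,u^l$. Lemma~\ref{hard}(b) thus gives $G(u^{l+1})\le H(u^l)$. Letting $w(t)$ tend to $\frac\beta2\max\{t,0\}^2$, we obtain
\begin{align}
\tfrac\beta2(b_{l+1}-b_l)^2\le H(u^l)-H(u^{l+1}),\qquad l\ge k.\label{wall}
\end{align}
Now $b_k=0$ and $H(u^k)-H^\star\le a\eps_k^2/2$. Summing (\ref{wall}) and using the Cauchy-Schwarz inequality gives $b_{k+T}^2\le(Ta/\beta)\eps_k^2$. For $k<l\le k+T$, it follows that
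$$\eps_l\ge e^\top(u^\star-u^l)\ge\eps_k-b_{k+T}\ge c_0\eps_k>\delta\bar\eps_{l-1}.$$
So large deep indices are at least $T+1$ apart.

Under Q-superlinear convergence every large index would be deep, which proves (i). The quantity $\ln(1/\bar\eps_k)$ tends to infinity. It grows by a factor of at most $2+o(1)$ at a deep index, by Lemma~\ref{hard}(c). At any other index it grows by at most the additive constant $\ln(1/\delta)$, hence by a factor $1+o(1)$. Since $\eps_k\ge\bar\eps_k$, this proves (ii).

Let $n=1$. If there are finitely many deep indices, (iii) is immediate. Otherwise fix a large deep $k$. We show by induction that $\eps_l=\eps_k-b_l>0$ for $l\ge k$. Given this for $l$, inequality (\ref{wall}) yields
$$b_{l+1}-b_l\le\sqrt{a/\beta}\,\eps_l\le(1-c_0)\eps_l.$$
Thus $u^{l+1}$ is on the same side of $u^\star$ as $u^l$. Its value is no larger, so it is no farther from $u^\star$. Therefore $\eps_{l+1}=\eps_k-b_{l+1}\ge c_0\eps_l$, and (iii) follows.
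\end{proof}

The threshold $\kappa>2$ is sharp. For $\kappa\le2$, a Newton step $s\ne0$ satisfies
$$H(u+s)\le H(u)-s^\top\nabla^2H(u)s+\tfrac12\|s\|^2\le H(u),$$
and continuity of the Hessian prevents equality in both places. Newton's method is then monotone. By compactness it converges globally, and hence quadratically. For $\kappa>2$, the next theorem matches (ii) up to a constant factor in the exponent.

\begin{theorem}\label{upper}
Let $n\ge2$, let $\kappa$ be known, and let $H\in\F_\kappa$. Alg.~1 is monotone and, from any start, each cycle divides $H-H^\star$ by at least $e$. With Hessians, its order is at least $2^{1/(9\lceil\kappa\rceil+2)}$. With only values and gradients, its order is at least $2^{1/(9\lceil\kappa\rceil+n+3)}$.
\end{theorem}
\begin{proof}
Monotonicity is Property~\ref{ptest}. Each gradient step multiplies $H-H^\star$ by at most $1-1/\kappa$, which gives the global rate. It remains to show that all tests pass when $\|g\|$ is small.

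We first check them on the quadratic $Q(z+w)=\text{const}+\frac12\|w\|_B^2$ that has the value and gradient of $H$ at $u$. Note that $\theta\le\kappa\theta<1/5$. Put $E=\|w_i\|_B^2$. For $j\ge2$, the angle between $w_i$ and $w_j$ in the inner product of $B$ is at most $2\theta$. Hence
\begin{align*}
w_i^\top B(w_j-w_i)&\le-(1-q^2)E,\\
\tfrac12\|w_j-w_i\|^2&\le\tfrac\kappa2\left((1-q^2)^2+4\theta^2\right)E\le4\kappa\theta^2E.
\end{align*}
Also $Q(p_i)-Q(p_{j-1})=(1-q^2)E/2$. The left side of (\ref{T1}) minus the right side is therefore at most
$$(-\theta+\theta^2/2+4\kappa\theta^2)E\le-\theta E/10.$$
For $j=1$, the same computation gives $(-\theta+\kappa\theta^2)E\le-\theta E/10$. For (\ref{T2}), with $E=\|w_N\|_B^2\le\|w_N\|^2$, the difference is at most $(\theta-q/(2\kappa))E\le-E/(5\kappa)$. In all cases $E\ge q^{2N}\|g\|^2$, so the tests hold for $Q$ with a margin proportional to $\|g\|^2$.

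Next, $\|B-\nabla^2H(u)\|=O(\|g\|)$, where constants may depend on $\kappa,n,M$. For the probed matrix this follows from Property~\ref{pprobe}, because symmetrizing and clipping is the Frobenius projection onto a convex set that contains the Hessian. All planned points are within $O(\|g\|)$ of $u$. At these points, $|H-Q|=O(\|g\|^3)$ and $\|\nabla H-\nabla Q\|=O(\|g\|^2)$. Replacing $Q$ by $H$ changes each test by $O(\|g\|^3)$.

Every sufficiently late cycle therefore reaches $z$, and $\|z-u^\star\|=O(\|u-u^\star\|^2)$. By monotonicity, no later error exceeds $\sqrt\kappa\,\|z-u^\star\|$. A full cycle has $N+2+\lceil\kappa\rceil$ queries, and probing adds $n+1$. This gives the two orders.
\end{proof}

By Theorem~\ref{lower}, no acceptance rule that relies only on $H\in\F_\kappa$ can give Q-superlinear convergence with a uniformly bounded number of ascents when $\kappa>2$. The separable form of the envelope removes this obstacle.

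\begin{theorem}\label{envelope}
Let Assumption~\ref{ass} hold, $m\ge2$ and $0<\gamma<\lambda/m$. From any $u^0$, every round of Alg.~2 strictly lowers the envelope until $u^\star$ is reached, and the queries converge Q-superlinearly. Let $\kappa,M$ be as in Property~\ref{penv}, and put
$$\Delta_0=H(u^0)-H^\star,\qquad\Lambda=\ln\left(\kappa m(2+M^2\Delta_0)\right).$$
There is $k_0=O(d+\kappa\Lambda)$, with a universal constant, such that
\begin{align}
H(u^k)-H^\star\le\Delta_0\exp\left(-\rho^{(k-k_0)/2}\right),\qquad k\ge k_0,\label{rate}
\end{align}
where $\rho>1$ solves $\rho^{d+2}=\rho^{d+1}+1$. In particular, the order is at least $\sqrt\rho=1+\Theta(\ln(d+1)/d)$.
\end{theorem}
\begin{proof}
Descent is Property~\ref{ptest}. We may assume $M^2\Delta_0\ge1$, since enlarging $M$ to this value changes $\Lambda$ by at most a constant factor. We follow the run for as long as no zero gradient is found.

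Fix an epoch, let $u,g$ be as in line 5, and write $A=\nabla^2H(u^\star)$. The letter $P$ denotes a universal polynomial in $K,\kappa,m$ that may change between occurrences. Recall that $d\le K$.

\emph{The spirals.} After probing, $\|B-A\|\le PM\|g\|$ by Property~\ref{pprobe}. Suppose that line 4 passes. Since $(1-\theta)^{8K}\ge(1-\pi/4)^8$, there is a universal $c>0$ such that every offset on the two spirals satisfies
\begin{align}
c\|g\|\le\|w\|\le K\|g\|.\label{size}
\end{align}
The same bounds hold for $t_0$. A spiral step $s$ has $w^\top Bs\le-\theta\|w\|_B^2$ and $\|s\|_B^2\le2\theta^2\|w\|_B^2$. Hence
$$w^\top Bs+\tfrac12\|s\|^2\le(-\theta+K\theta^2)\|w\|_B^2\le-\tfrac\theta5\|w\|_B^2.$$
Test (\ref{T3}) asks for the left side to be negative with $\nabla H(z^0+w)$ in place of $Bw$. These two vectors agree at $u$ and differ by at most $PM\|g\|^2$ on the spirals. So the epoch reaches its inner loop if $K\ge2\kappa$ and $PM\|g\|\le1$ for a suitable $P$.

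\emph{The inner loop.} Regard lines 5--7 as iteration $0$, and put $\bar t_l=t_{\max\{l-d-1,0\}}$. For $l\ge1$, both $z^{l-1}$ and $z^l$ are within $(\kappa+1)t_l$ of $u^\star$. The products measured in iteration $l$ therefore differ from those of $A$ by at most $PMt_{l-1}$. By (\ref{size}), the probed products differ by at most $PMt_0$. All products are refreshed in any $d$ consecutive iterations, so the matrix $B_l$ used to compute $z^l$ satisfies
$$\|B_l-A\|\le PM\bar t_l.$$
Let $\bar A$ be the mean Hessian between $z^{l-1}$ and $z^l$, where $z^{-1}=u$. Then $\nabla H(z^l)=(\bar A-B_l)(z^l-z^{l-1})$. For every completed iteration $l\ge0$, this gives
$$\|\nabla H(z^l)\|\le PMt_l\bar t_l.$$
If $\|B_{l+1}-A\|\le1/(2\kappa)$, then $B_{l+1}$ is invertible and $t_{l+1}\le2\kappa\|\nabla H(z^l)\|$. Consequently, there is a polynomial $P_0\ge\kappa+2$ such that, if iteration $l$ is completed and $P_0M\bar t_l\le1$, then line 9 of the next iteration passes and
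\begin{align}
t_{l+1}\le(25\kappa^2)^{-2}P_0M\,t_l\bar t_l.\label{rec}
\end{align}

In this case line 11 passes too. We check the two tests of iteration $l+1$, whose anchor is $z=z^l$. In either test, let $\alpha$ and $\beta$ be the lengths of the offsets of the current point $u$ and of the planned point $u^+$. Then
$$\beta/\alpha=\sqrt{t_{l+1}/t_l}\le1/(25\kappa^2).$$
Both $\|\nabla H(z)\|$ and $\|z^{l+1}-z\|$ are at most $t_{l+1}\le\beta$. It follows that
$$\|u^+-z\|\le2\beta,\quad\|u^+-u\|\le2\alpha,\quad\|u-z\|\ge\alpha/2.$$
The left side of (\ref{T3}) is at most $2\alpha\beta+2\beta^2\le3\alpha\beta$. By strong convexity, the right side is at least $\alpha^2/(8\kappa^2)>3\alpha\beta$. So iteration $l+1$ is completed. Since $\bar t_l$ does not increase, the epoch never ends once $P_0M\bar t_l\le1$.

\emph{Counting rounds.} The gradient steps give $\|g\|^2\le2e^{-K/\kappa}\Delta_0$. For a large universal $C$, an epoch with $K\ge C\kappa\Lambda$ thus passes the spirals, has $P_0Mt_0\le1$, and never ends. In any epoch, $t_l\le4^{-l}K\|g\|$, so $P_0Mt_l\le1/e$ for all $l\ge l_1$, where $l_1=O(\Lambda+\ln K)$. An epoch that ends therefore has at most $l_1+d+1$ inner iterations, and $O(K+\Lambda)$ rounds. It has $K<C\kappa\Lambda$, and at most $K$ rounds precede it. Hence there is a final epoch. It begins within $O(\kappa\Lambda)$ rounds and has $K=O(d+\kappa\Lambda)$.

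In this epoch, let $\omega_l=-\ln(P_0Mt_l)$. We have $\omega_l\ge1$ for $l\ge l_1$, and (\ref{rec}) gives $\omega_{l+1}\ge\omega_l+\omega_{l-d-1}$ for $l\ge l_1+d+1$. By induction,
$$\omega_l\ge\rho^{\,l-l_1-d-1},\qquad l\ge l_1.$$
After iteration $l$, the current point is within $(\kappa+2)t_l\le e^{-\omega_l}/M$ of $u^\star$. Its gap is thus at most $e^{-\omega_l}\Delta_0$. Each iteration takes two rounds and the gap is monotone, so (\ref{rate}) follows. The size of $\rho$ follows from $\rho^{d+1}(\rho-1)=1$.

Finally, (\ref{rec}) gives $t_{l+1}/t_l\to0$, and $\|z^l-u^\star\|\le\kappa t_{l+1}$. Up to factors $1+o(1)$, the successive query errors are $t_{l-1},\sqrt{t_{l-1}t_l},t_l,\ldots$ Their ratios tend to zero.
\end{proof}

\begin{corollary}\label{cor}
Let $\gamma=\lambda/(3m)$ and fix $L_2>\lambda$. Consider deterministic servers that obtain values and gradients of the envelope, and all losses that satisfy Assumption~\ref{ass} for some $L_3$. There is a server that is monotone and Q-superlinear on all these problems if and only if $m\ge2$.
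\end{corollary}
\begin{proof}
Theorem~\ref{envelope} covers $m\ge2$. For $m=1$, we have $\nu=2\gamma$ and $L=3/(2\gamma)$. Define
$$\frac1{\kappa'}=\frac13+\frac{2\gamma}{3(L_2+\gamma)}<\frac12.$$
For any $H\in\F_{\kappa'}$, the function $\phi=LH-\|\cdot\|^2/(2\nu)$ has a Lipschitz Hessian with spectrum in $[1/(L_2+\gamma),1/\gamma]$. With $\phi^*$ its conjugate, $f_1=\phi^*-\frac\gamma2\|\cdot\|^2$ satisfies Assumption~\ref{ass} and has envelope $H$. Now apply Theorem~\ref{lower}.
\end{proof}

\section{Discussions}
\emph{Role of the unknown constant}:\\
Theorem~\ref{lower} concerns a bound $W$ that holds for all values of $M$, and this is essential. Cubic regularization \cite{np} can try guesses $M_1<M_2<\cdots$, moving to the next guess only after a failed trial. It then fails at most once for each $M_j<M$, a count that can grow arbitrarily slowly with $M$. For a black box with $\kappa>2$, failed trials can therefore be made rare, but a Q-superlinear method cannot bound their number in advance.\\

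\emph{Cost of the distributed method}:\\
In each round of Alg.~2, a client receives one vector, solves one local problem and returns one vector. The server needs only $\lambda$, $m$ and $d$. It stores $O(md^2)$ numbers, compared with $O(m^2d^2)$ for BFGS on the envelope. The spirals do take rounds, and we make no claim about speed in practice.\\

\emph{What is not settled}:\\
The exponents in Theorems~\ref{lower} and \ref{upper} differ by a factor of about nine for large $\kappa$. Without Hessians, they match up to constants only for $n=O(\kappa)$. The lower bound does not cover randomized methods. Theorem~\ref{envelope} assumes exact local solves, and we do not claim that the length of its initial phase is optimal.

\end{document}
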